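# On the stability of the Telegrapher's equations on networks: the sharp polynomial loss from $L^2$ to $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider power networks whose lines obey the Telegrapher's equations with arbitrary constant parameters, with voltages prescribed at generators and currents at loads. We prove that every $L^2$ decay estimate $Me^{-\gamma t}$ carries over to $L^p$, $1\le p\le\infty$, with the same $\gamma$ and an additional factor of order $(1+t)^{\kappa|1/2-1/p|}$. Here $\kappa=\max(d-1,\frac12)$, and $d$ counts rationally independent travel times. For each $d$ and $p$ we give matching lower bounds on a class of networks with uniform loss ratios, so the exponent cannot be reduced. For lossy lines we deduce that bounded solutions approach the powerflow solution in the supremum norm.

**Keywords:** power networks, Telegrapher's equations, exponential stability, $L^p$ estimates

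## 1 Introduction

The powerflow equations describe an alternating current network in its periodic state. Switching operations and faults create travelling waves on top of this state, and these are governed by the Telegrapher's equations. The periodic description is adequate once the waves have died out. Since insulation is stressed by the peak voltage, one wants to control their amplitude as well as their energy.

Fokken and Göttlich [FG21, Proposition 4] prove that the difference of two solutions with the same nodal data is bounded in $L^2$ by a multiple of $e^{-\mu t}$, where $\mu=\min_e\min(R_e/L_e,G_e/C_e)$. For the supremum norm they sketch a result which needs identical line parameters and $H^2$ data [FG21, Proposition 5]. Energy decay on networks with damping in only one of the two equations is shown in [EK18].

Stability in $L^p$ has been studied in several settings. For hyperbolic systems in one space dimension, the exponential growth rate is related to the spectrum in [NRL86, Lic08]. Networks of transport equations or lossless lines, also with time-dependent coupling, are treated for all $p$ in [CMS16, BFLP21], and damped waves on an interval in [CN22]. These works concern exponential stability or the exponential type, which determines the decay only up to a factor $C_\varepsilon e^{\varepsilon t}$.

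We determine the optimal replacement for this factor. Let $S(t)$ be the solution operator for vanishing nodal data. Cut the network at its generators, and let $d$ be the largest number of rationally independent travel times in one piece. Theorem 2 states that on every network
$$\|S(t)\|_2\le Me^{-\gamma t}\quad\Longrightarrow\quad\|S(t)\|_p\le \mathrm{const}\,(1+t)^{\max(d-1,\frac12)\,|\frac12-\frac1p|}\,e^{-\gamma t}.$$
Neither equal parameters nor derivatives of the data are needed.

Theorem 8 gives lower bounds with the same power of $t$ on connected networks with a generator in which $R_e/L_e$ and $G_e/C_e$ do not depend on the line. It covers two cases:

- rationally independent travel times with $d\ge2$, if no load merely joins two lines of equal impedance;
- $d=1$ with $R_e/L_e\ne G_e/C_e$.

Under an explicit condition that excludes overdamped modes, the upper and lower bounds agree up to constants at all times. To our knowledge, the upper bound for general lossy lines and the lower bounds are new.

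Several ingredients come from earlier work. The comparison with a diagonal system goes back to [NRL86]. Expansions along paths and the counting of their lengths appear in [CMS16, BFLP21, CT11]. Our main lower bound uses the secular manifold of [BG00], whose normal vector was identified in [CdV15]. We prove that this manifold has a piece with nonzero Gaussian curvature. Deriving $L^p$ growth from stationary phase and conservation of energy is classical for difference schemes [BTW75], and the Gauss map plays a similar role for quantum walks [BBBP11].

Section 2 introduces the model and proves the upper bound. Section 3 shows its optimality. In Section 4 we apply it to powerflow solutions, and Section 5 contains examples.

## 2 Solution structure on networks

Consider a finite graph without loops or isolated nodes, in which every node is a generator or a load. We write $\mathscr E_\nu$ for the set of lines at the node $\nu$. On a line $e$ of length $\ell_e$, the voltage $v$ and the current $i$ satisfy
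$$C_ev_t+i_x+G_ev=0,\qquad L_ei_t+v_x+R_ei=0,$$
with constants $L_e,C_e>0$ and $R_e,G_e\ge0$. As in [FG21], the voltage is continuous at the nodes and equals $v_g(t)$ at a generator $g$. The net current at a load $l$ equals $i_l(t)$.

We allow complex solutions, write $\mathrm j$ for the imaginary unit and set
$$\tau_e=\ell_e\sqrt{L_eC_e},\quad Y_e=\sqrt{\frac{C_e}{L_e}},\quad a_e=\frac12\Big(\frac{R_e}{L_e}+\frac{G_e}{C_e}\Big),\quad b_e=\frac12\Big(\frac{R_e}{L_e}-\frac{G_e}{C_e}\Big).$$

Each line gives two directed lines $r,\bar r$, which inherit its parameters. From now on $x\in[0,\tau_r]$ is the travel time from the start of $r$. If $i_r$ denotes the current in the direction of $r$, we define
$$w_r=Y_r^{1/2}v+Y_r^{-1/2}i_r,\qquad(\rho w)_r(x)=-w_{\bar r}(\tau_r-x).$$
The involution $\rho$ reverses the sign of the voltage. The problem now reads
$$Pw:=(\partial_t+\partial_x+a+b\rho)w=0,\qquad w(t,0)=Qw(t,\tau)+g(t),\tag{1}$$
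where $w(t,\tau)=(w_r(t,\tau_r))_r$ and $g$ depends linearly on the nodal data.

The matrix $Q$ maps incoming to outgoing values at each node. It acts as $-\mathrm{Id}$ at a generator and as $2yy^T/|y|^2-\mathrm{Id}$, with $y=(Y_e^{1/2})_{e\in\mathscr E_l}$, at a load $l$. Hence $Q$ is orthogonal.

We write $\|\cdot\|_p$ for the $L^p$ norm on the disjoint union of the directed lines and for the associated operator norm. It is equivalent to the $L^p$ norm of $(v,i)$, and $\frac14\|w\|_2^2$ is the Lyapunov function of [FG21]. Constants implied by $\lesssim$ and $\asymp$ may depend on the network and on the numbers $M,\gamma$ below, but not on $t$, $p$ or the data.

Let $P_0=\partial_t+\partial_x+a$. The solution operators of $P$ and $P_0$ with $g=0$ are denoted by $S(t)$ and $S_0(t)$. They exist by the following standard lemma.

**Lemma 1.** *Let $1\le p\le\infty$. The problem $Pz=F$, $z(t,0)=Qz(t,\tau)+g(t)$, with $z(0)\in L^p$ given, has a unique solution along characteristics if the numbers*
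$$N_n=\sup_{n\le t\le n+1}\|F(t)\|_p+\|g\|_{L^p(n,n+1)}$$
*are finite. With $\operatorname{tr}z=(z(\cdot,0),z(\cdot,\tau))$ we have*
$$\sup_{0\le t\le1}\|z(t)\|_p+\|\operatorname{tr}z\|_{L^p(0,1)}\lesssim\|z(0)\|_p+N_0,\tag{2}$$
$$\|z(t)-S(t)z(0)\|_p\lesssim\sum_{0\le n\le t}\|S((t-n-1)_+)\|_p\,N_n.\tag{3}$$
*The same holds for $P_0$ and $S_0$.*

*Proof.* Let first $b=0$ and $t\le\min\tau_e$. Integration along characteristics gives $z(\cdot,\tau)$, the coupling condition gives $z(\cdot,0)$, and a second integration gives $z$. By Minkowski's inequality, $z$ and its traces are bounded in terms of $\|z(0)\|_p+\int\|F\|_p\,dt+\|g\|_{L^p}$. The bounded term $b\rho z$ is included by Picard iteration and Gronwall's inequality. Finitely many such steps give (2).

For (3), split $F$ and $g$ into their restrictions to the intervals $[n,n+1)$. Estimate each contribution by (2) up to time $n+1$ and propagate it with $S$ afterwards. ∎

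On $L^2$, the operator $D=-\partial_x$ with domain $\{f\in H^1:f(0)=Qf(\tau)\}$ is skew-adjoint, has compact resolvent and anticommutes with $\rho$. The generator of $S$ is $\mathcal A=D-a-b\rho$. Therefore
$$\|S(t)\|_2\le e^{-\mu t},\qquad\|S_0(t)\|_2\le e^{-t\min_ea_e},\tag{4}$$
where $\mu=\min_e(a_e-|b_e|)\ge0$. The first inequality is the estimate of [FG21].

Moreover $S(t)^*=\rho S(t)\rho$. Duality and the Riesz–Thorin theorem give
$$\|S(t)\|_2\le\|S(t)\|_p=\|S(t)\|_{p'},\qquad\tfrac1p+\tfrac1{p'}=1,\tag{5}$$
and likewise for $S_0$.

A *test function* is a smooth function vanishing near the ends of all lines. Test functions lie in the domain of every power of $\mathcal A$, so they produce solutions that are smooth on each line.

### 2.1 Stability in $L^p$

Lines do not interact through a generator. We therefore divide them into *blocks*, the classes of the equivalence relation generated by sharing a load. Both $S$ and $S_0$ are direct sums over the blocks. Define
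$$d=\max_{\text{blocks }\mathscr B}\ \dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\tau_e:e\in\mathscr B\},\qquad\kappa=\max\big(d-1,\tfrac12\big).$$

**Theorem 2.** *Suppose that $\|S(t)\|_2\le Me^{-\gamma t}$ for all $t\ge0$. Then*
$$\|S(t)\|_p\lesssim(1+t)^{\kappa|\frac12-\frac1p|}\,e^{-\gamma t}\qquad\text{for all }t\ge0,\ 1\le p\le\infty.\tag{6}$$
*If $\gamma<\min_ea_e$, the polynomial factor can be omitted.*

By (4), the choice $\gamma=\mu$ is always admissible. For this choice the factor can be omitted unless some line has $R_e/L_e=G_e/C_e=\mu$.

The proof takes five lemmas. We may assume that there is only one block, and we put $\Delta(t)=S(t)-S_0(t)$. Following the characteristics of $P_0$ backwards gives
$$(S_0(t)f)_r(x)=\sum_{r',\sigma}c_{rr'\sigma}(t,x)\,f_{r'}(x-t+\sigma).\tag{7}$$
Here $f_{r'}$ is extended by zero, and the coefficients are independent of $f$ and bounded for fixed $t$. The variable $\sigma$ runs over the distinct numbers $\sum_en_e\tau_e$ with $n_e\in\mathbb N_0$ and $|\sigma-t|\le\max\tau_e$.

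**Lemma 3.** *We have $\|S_0(t)\|_1\lesssim(1+t)^{(d-1)/2}\|S_0(t)\|_2$.*

*Proof.* The additive group generated by the $\tau_e$ is free of rank $d$. In a fixed basis, every $\sigma$ in (7) has integer coordinates of size $O(1+t)$. Once $d-1$ of them are chosen, only boundedly many values remain for the last one. So (7) has $O((1+t)^{d-1})$ terms.

If $f$ is the indicator function of an interval of length $\varepsilon$, then $S_0(t)f$ is supported in a set of measure $O((1+t)^{d-1}\varepsilon)$. The Cauchy–Schwarz inequality gives the estimate for this $f$. It extends to step functions by the triangle inequality, and to $L^1$ by density. ∎

The next lemma is a quantitative form of the compactness of $\Delta(t)$ found in [NRL86]. It rests on the identity
$$P_0(\rho w)=\rho(w_t-w_x+aw)=2\rho w_t+2a\rho w+bw\qquad\text{if }Pw=0.\tag{8}$$

**Lemma 4.** *Suppose that $\|S(t)\|_2$ and $\|S_0(t)\|_2$ are at most $Me^{-\gamma t}$. Then every test function satisfies*
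$$\|\Delta(t)f'\|_2\lesssim(1+t)e^{-\gamma t}\|f\|_2.$$

*Proof.* Put $w=S(t)f$ and $z=w_t+\frac b2\rho w$. Since $P_0w_t=-b\rho w_t$, identity (8) gives
$$P_0z=ab\,\rho w+\tfrac12b^2w.$$
The function $w_t$ satisfies the homogeneous coupling condition, so $z(t,0)-Qz(t,\tau)$ is a fixed linear function of $\operatorname{tr}w$. Applying (2) to $w$ on $[n,n+1]$, we see that the data of $z$ satisfy $N_n\lesssim e^{-\gamma n}\|f\|_2$. Now (3) yields
$$\|z(t)-S_0(t)z(0)\|_2\lesssim(1+t)e^{-\gamma t}\|f\|_2.$$
Finally, $w_t=S(t)\mathcal Af$ and $\mathcal Af=-f'-af-b\rho f$. Hence $z(t)-S_0(t)z(0)$ differs from $-\Delta(t)f'$ by $O(e^{-\gamma t}\|f\|_2)$ in $L^2$. ∎

**Lemma 5.** *We have $\|S_0(t)\|_p\le\|S(t)\|_p$ for all $t\ge0$ and all $p$.*

*Proof.* By (5) we may take $p\le2$. Fix $t$ and a test function $f$, and write
$$f_k:=e^{\mathrm jkx}f=\frac1{\mathrm jk}\big(f_k'-e^{\mathrm jkx}f'\big).$$
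By (4), Lemma 4 applies with $M=1$ and $\gamma=0$. Thus $\Delta(t)f_k\to0$ in $L^2$, and hence in $L^p$, as $k\to\infty$.

By Dirichlet's approximation theorem we can let $k\to\infty$ in such a way that $e^{\mathrm jk\tau_e}\to1$ for all $e$. Then (7) shows that $e^{-\mathrm jk(x-t)}S_0(t)f_k\to S_0(t)f$ uniformly. Therefore
$$\|S_0(t)f\|_p=\lim\|S(t)f_k\|_p\le\|S(t)\|_p\|f\|_p.$$
Test functions are dense in $L^p$, which completes the proof. ∎

For the rest of this section we assume the hypothesis of Theorem 2. By Lemma 5 it implies that of Lemma 4. For $d=1$ we also need to know that a short pulse stays close to the characteristics.

**Lemma 6.** *Let all $\tau_e$ be integer multiples of $h>0$, and let $\chi(x)=\sin(2\pi(x-y)/h)$. Then, uniformly in $y\in\mathbb R$, every test function satisfies*
$$\|\chi(\cdot-t)\,\Delta(t)f''\|_2\lesssim e^{-\gamma t}\big(\|\chi f''\|_2+\|f'\|_2+(1+t)\|f\|_2\big).$$

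*Proof.* By (7) and periodicity, $\chi(\cdot-t)S_0(t)f''=S_0(t)(\chi f'')$. It remains to treat $S(t)f''$.

For a multiplier $m=(m_r(t,x))_r$, put $\tilde m_r(t,x)=m_{\bar r}(t,\tau_r-x)$ and $\Lambda m=m_t+m_x+2am$. If $Pw=0$, then the relation $\rho(mw)=\tilde m\rho w$ and (8) give
$$P(mw)=(m_t+m_x)w+b(\tilde m-m)\rho w,$$
$$P(m\rho w)=2m\rho w_t+(\Lambda m)\rho w+b(m+\tilde m)w.$$
Take $w=S(t)f$ and
$$m_2=\chi(x-t),\qquad m_1=\tfrac b2(m_2-\tilde m_2),\qquad m_0=-\tfrac12\Lambda m_1,$$
$$z=m_2w_{tt}+m_1\rho w_t+m_0\rho w.$$
We apply the two identities to the solutions $w_{tt}$, $w_t$ and $w$. Since $\tilde m_1=-m_1$, all derivatives of $w$ cancel, and
$$Pz=(\Lambda m_0)\rho w+b(m_0+\tilde m_0)w.$$

At both ends of every line we have $m_2=\tilde m_2=\chi(-t)$ and $m_1=0$. So only $m_0\rho w$ contributes to $z(t,0)-Qz(t,\tau)$. All multipliers and their derivatives are bounded uniformly in $t$ and $y$. As in Lemma 4, estimates (2) and (3) give
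$$\|z(t)\|_2\lesssim e^{-\gamma t}\big(\|z(0)\|_2+(1+t)\|f\|_2\big).$$

Finally, $w_t=S(t)\mathcal Af$ and $w_{tt}=S(t)\mathcal A^2f$, where $\|\mathcal Af\|_2+\|\mathcal A^2f-f''\|_2\lesssim\|f'\|_2+\|f\|_2$. Hence
$$\|z(t)-\chi(\cdot-t)S(t)f''\|_2\lesssim e^{-\gamma t}(\|f'\|_2+\|f\|_2).$$
Using this at the times $0$ and $t$ proves the claim. ∎

**Lemma 7.** *We have $\|\Delta(t)f\|_2\lesssim(1+t)^{1/2}e^{-\gamma t}\|f\|_1$. If $d=1$, then also $\|\Delta(t)\|_1\lesssim(1+t)^{1/4}e^{-\gamma t}$.*

*Proof.* It suffices to consider $f\in L^2$ supported in one half of one directed line. We treat the first half. For the second half, the function $\varphi$ below is reflected.

Choose a real $\varphi\in C_c^\infty(0,\frac12\min\tau_e)$ with $\int\varphi=1$ and $\int x\varphi=0$. Then $2\varphi(2x)-\varphi(x)=\psi''(x)$ for some $\psi\in C_c^\infty(0,\frac12\min\tau_e)$. Put $\psi_{K,y}(x)=K^{-1}\psi(K(x-y))$, which is a test function for $K\ge1$ and $y\in\operatorname{supp}f$. Telescoping the approximate identity $K\varphi(K\cdot)$ gives, in $L^2$,
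$$f=f*\varphi+\sum_{K=1,2,4,\dots}\int f(y)\,\psi_{K,y}''\,dy.\tag{9}$$
The first term satisfies $\|\Delta(t)(f*\varphi)\|_2\lesssim e^{-\gamma t}\|f\|_1$.

Let $T=1+t$ and $u=e^{\gamma t}\Delta(t)\psi_{K,y}''$. The $n$-th derivative of $\psi_{K,y}$ has $L^2$ norm of order $K^{n-3/2}$. The $L^2$ bound on $\Delta(t)$ and Lemma 4 therefore give
$$\|u\|_2\lesssim\min(K^{1/2},\,TK^{-1/2}).\tag{10}$$
The sum of these bounds over dyadic $K$ is $O(T^{1/2})$. With (9), this proves the first claim.

Now let $d=1$. Since $|\chi|\lesssim1/K$ on the support of $\psi_{K,y}$, Lemma 6 gives
$$\|\chi(\cdot-t)u\|_2\lesssim K^{-1/2}+TK^{-3/2}.\tag{11}$$
As in the proof of Carlson's inequality, we apply Cauchy–Schwarz separately on the set $\{|\chi(\cdot-t)|<\varepsilon\}$ and on its complement. For every $\varepsilon>0$ this yields
$$\|u\|_1\lesssim\varepsilon^{1/2}\|u\|_2+\varepsilon^{-1/2}\|\chi(\cdot-t)u\|_2.$$
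Optimizing in $\varepsilon$ and inserting (10) and (11), we find
$$\|u\|_1^2\lesssim\|u\|_2\,\|\chi(\cdot-t)u\|_2\lesssim T/K.$$
Also $\|u\|_1^2\lesssim K$ by (10). The dyadic sum of $\min(K,T/K)^{1/2}$ is $O(T^{1/4})$, which proves the second claim. ∎

*Proof of Theorem 2.* The network has finite length, so $\|f\|_1\lesssim\|f\|_2$. Lemmas 3, 5 and 7 then give $\|S(t)\|_1\lesssim(1+t)^{\kappa/2}e^{-\gamma t}$. Interpolation with $p=2$ and (5) yield (6).

Now let $\gamma<\min a_e$. For $n\in\mathbb N$ we have
$$S(n)=S_0(n)+\sum_{m=0}^{n-1}S(n-1-m)\,\Delta(1)\,S_0(m).$$
By Lemma 7, $\Delta(1)$ is bounded from $L^1$ to $L^2$. Thus (4) and Lemma 3 give
$$e^{\gamma n}\|S(n)\|_1\lesssim\sum_{m\ge0}(1+m)^{(d-1)/2}e^{-(\min a_e-\gamma)m}<\infty.$$
Estimate (2) covers non-integer times. Interpolation and (5) cover the other values of $p$. ∎

## 3 Optimality of the stability estimate

In this section the graph is connected and has at least one generator, and the loss ratios are uniform:
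$$a_e=a,\qquad b_e=b\qquad\text{for all lines }e.$$
This includes the identical line parameters of [FG21, Proposition 5]. In this case $S_0(t)=e^{-at}U(t)$, where $U(t)=e^{tD}$ is the unitary group of the lossless network. Let $k_*$ be the smallest modulus of a nonzero eigenvalue of $D$. We call a load *transparent* if it meets exactly two lines and these have the same $Y_e$.

**Theorem 8.** *In the setting of this section, assume one of the following.*

* **(A)** *No load is transparent, the travel times within each block are linearly independent over $\mathbb Q$, and $d\ge2$.*
* **(B)** *We have $d=1$ and $b\ne0$.*

*Then for all $t\ge0$ and $1\le p\le\infty$,*
$$\|S(t)\|_p\gtrsim(1+t)^{\kappa|\frac12-\frac1p|}e^{-at}.\tag{12}$$
*Assume in addition that $|b|<k_*$, and that either $b\ge0$ or the graph is a tree with exactly one generator. Then*
$$\|S(t)\|_p\asymp(1+t)^{\kappa|\frac12-\frac1p|}e^{-at}.\tag{13}$$

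In case (A), $d$ is the number of lines in the largest block. The independence condition holds for almost all choices of the lengths. The proof in this case rests on a geometric lemma.

**Lemma 9.** *Consider a block with $d\ge2$ lines and no transparent load. There are a smooth hypersurface $Z\subset(0,\pi)^d$ and a smooth map $\xi:Z\to\mathbb C^{2d}\setminus\{0\}$ such that*

1. *$\xi=Q\,(e^{\mathrm j\theta_r}\xi_r)_r$ at every $\theta\in Z$;*
2. *$Z$ has a normal field with positive components;*
3. *the Gaussian curvature of $Z$ vanishes nowhere.*

*Proof.* We parametrize standing waves by their squared amplitudes $q_e>0$ on the lines. At each load $l$ we look for real numbers $V_l>0$ and $I_{e,l}$ with
$$V_l^2+I_{e,l}^2=q_e\quad(e\in\mathscr E_l),\qquad\sum_{e\in\mathscr E_l}Y_eI_{e,l}=0.\tag{14}$$
The Jacobian determinant of this system in the variables $(V_l,I_{\cdot,l})$ is a nonzero constant times $V_lJ_l$, where
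$$J_l=\sum_{e\in\mathscr E_l}Y_e\prod_{e'\in\mathscr E_l\setminus\{e\}}I_{e',l}.$$
A solution with $J_l\ne0$ therefore extends smoothly to all nearby $q$.

*Step 1: a solution with $J_l\ne0$ at every load.* Number the loads $l_1,l_2,\dots$ by non-increasing graph distance from the set of generators. Call a line at $l_k$ *old* if it leads to an earlier load, and *new* otherwise. Every load has a new line, namely the first line of a shortest path to a generator.

We solve (14) load by load, with $V_{l_1}>V_{l_2}>\dots>0$, with $J_l\ne0$, and with $I_{e,l}>0$ on old lines. Suppose that the loads before $l=l_k$ have been treated. All requirements are open, so after a small perturbation the numbers $q_e$ fixed so far are distinct.

Take $0<V_l<V_{l_{k-1}}$, or $V_l=1$ if $k=1$. On old lines we have $q_e\ge V_{l_{k-1}}^2$, and we set $I_{e,l}=(q_e-V_l^2)^{1/2}>0$. On new lines we choose $I_{e,l}$ subject to $\sum Y_eI_{e,l}=0$ as follows.

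* If $l$ has degree one, then $I_{e,l}=0$ and $J_l=Y_e$.
* If $l$ has degree two, both values can be taken nonzero. Then $J_l=I_{1,l}(Y_2^2-Y_1^2)/Y_2\ne0$, because $l$ is not transparent.
* Suppose that $l$ has degree at least three and at least two new lines. Take the value $0$ on one new line and nonzero values on the others. This is possible because there is an old line or there are two further new lines. Exactly one term of $J_l$ is then nonzero.
* Suppose that $l$ has degree at least three and exactly one new line $e_0$. Then $I_{e_0,l}<0$ is determined, and $J_l=0$ is equivalent to
$$\Big(\sum_{\text{old}}Y_eI_{e,l}\Big)\Big(\sum_{\text{old}}Y_e/I_{e,l}\Big)=Y_{e_0}^2.$$
The left side is analytic in $V_l\in(0,\min_{\text{old}}\sqrt{q_e})$. It tends to infinity at the right endpoint, since there are at least two old lines and their $q_e$ are distinct. So it is not constant, and $V_l\in(0,V_{l_{k-1}})$ can be chosen with $J_l\ne0$.

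Setting $q_e=V_l^2+I_{e,l}^2$ on the new lines completes the induction. We obtain smooth solutions of (14) for all $q$ near some $q^0$.

*Step 2: the phases.* At a generator $g$ put $V_g=0$ and $I_{e,g}=\sqrt{q_e}$. For a line $e$ with ends $\nu,\nu'$ define
$$V_\nu+\mathrm jI_{e,\nu}=\sqrt{q_e}\,e^{\mathrm j\phi_{e,\nu}},\quad\phi_{e,\nu}\in(-\tfrac\pi2,\tfrac\pi2],\qquad\theta_e=\phi_{e,\nu}+\phi_{e,\nu'}.$$
Every line of the block is new at some load $\nu$. At its other end we have $V_{\nu'}<V_\nu$ and $I_{e,\nu'}>0$. Thus $\phi_{e,\nu'}>|\phi_{e,\nu}|$, and $\theta_e\in(0,\pi)$.

For the directed line $r$ leaving a node $\nu$ along $e$, set $\xi_r=Y_e^{1/2}(V_\nu-\mathrm jI_{e,\nu})$. Then
$$e^{\mathrm j\theta_e}\xi_r=Y_e^{1/2}(V_{\nu'}+\mathrm jI_{e,\nu'}).$$
Assertion 1 now follows from (14) and the definition of $Q$.

Since $\phi_{e,g}$ is constant, (14) also gives
$$\sum_eY_eq_e\,\mathrm d\theta_e=\sum_l\sum_{e\in\mathscr E_l}Y_e\,(V_l\,\mathrm dI_{e,l}-I_{e,l}\,\mathrm dV_l)=0.\tag{15}$$
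For $Y_e=1$ this is the description of the normal in [CdV15, Theorem 1.1].

*Step 3: the curvature.* Restrict $q$ to the hyperplane $H=\{\sum q_e=\sum q_e^0\}$. We claim that $q\mapsto\theta$ is an immersion. The definition of the phases gives
$$I_{e,\nu}=\frac{V_{\nu'}-V_\nu\cos\theta_e}{\sin\theta_e}.\tag{16}$$
Hence the current balances in (14) read $B(\theta)V=0$, where $B$ is a symmetric matrix indexed by the loads. Its off-diagonal entry $B_{ll'}$ is minus the sum of $Y_e/\sin\theta_e$ over the lines joining $l$ and $l'$. Because $BV=0$, every real vector $\zeta$ satisfies
$$\zeta^TB\zeta=\sum_{l<l'}|B_{ll'}|\,V_lV_{l'}\Big(\frac{\zeta_l}{V_l}-\frac{\zeta_{l'}}{V_{l'}}\Big)^2.$$
The loads of a block span a connected graph, so $\ker B=\mathbb RV$.

Suppose that a tangent vector $\delta q$ of $H$ gives $\delta\theta=0$. Then $B\,\delta V=0$, so $\delta V=cV$ for some $c$. By (16) we have $\delta I=cI$, and therefore $\delta q=2cq$. Since $\sum\delta q_e=0$, it follows that $\delta q=0$. This proves the claim.

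Let $Z$ be the image of a small neighbourhood of $q^0$ in $H$. By (15), the vector $(Y_eq_e)_e$ is normal to $Z$, which is assertion 2. Its direction is also an immersion as a function of $q\in H$. So the Gauss map of $Z$ is a local diffeomorphism, which is assertion 3. ∎

We use two classical estimates.

* The Fourier transform of a smooth, compactly supported density on a hypersurface in $\mathbb R^d$ with nonvanishing Gaussian curvature is $O(|n|^{-(d-1)/2})$ [Ste93, Chapter VIII, §3].
* If $\Psi$ is a real $C^2$ function with $|\Psi''|\asymp\lambda$ on $[N,2N]$, then $\sum_{N\le n<2N}e^{\mathrm j\Psi(n)}=O(N\lambda^{1/2}+\lambda^{-1/2})$. This is van der Corput's estimate [GK91, Theorem 2.2].

*Proof of Theorem 8.* By (5) and Lemma 5 we have $\|S(t)\|_p\ge e^{-at}$. So it suffices to prove (12) for large $t$. By (5) we may also restrict to either $p\le2$ or $p\ge2$.

*Case (A).* Let $p\le2$ and work on a block with $d$ lines, whose travel times form the vector $\tau\in\mathbb R^d$. Choose $0\ne\eta\in C_c^\infty(Z)$ and put
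$$c(n)=\int_Ze^{-\mathrm jn\cdot\theta}\,\xi(\theta)\,\eta(\theta)\,d\theta,\qquad n\in\mathbb Z^d,$$
where $d\theta$ is the surface measure. These are the Fourier coefficients of a nonzero measure on the torus, so they do not all vanish. Let $1_r\in\mathbb Z^d$ be the unit vector of the line carrying $r$. Assertions 1 and 3 of Lemma 9 give
$$c(n)=Q\,(c_r(n-1_r))_r,\qquad|c(n)|\lesssim(1+|n|)^{-(d-1)/2}.\tag{17}$$

By assertion 2, no normal of $Z$ is orthogonal to $\tau$. For large $n$ in a fixed slab $|n\cdot\tau|\le T$, the gradient of $n\cdot\theta$ along $Z$ therefore has size comparable to $|n|$ on $\operatorname{supp}\eta$. Repeated integration by parts shows that $c$ is absolutely summable on every such slab.

It follows that
$$w_r^\varepsilon(t,x)=\sum_nc_r(n)\,\mathbf 1_{[0,\varepsilon]}(t-x-n\cdot\tau)$$
is locally bounded. By (17) it solves the lossless problem for all $t\in\mathbb R$.

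The numbers $n\cdot\tau$ are distinct, so any finitely many of these pulses are disjoint when $\varepsilon$ is small. The remaining pulses are controlled by the triangle inequality and the summability on slabs. Hence
$$\lim_{\varepsilon\to0}\varepsilon^{-1/p}\|w^\varepsilon(t)\|_p=E_p(t):=\Big(\sum_r\ \sum_{t-\tau_r\le n\cdot\tau<t}|c_r(n)|^p\Big)^{1/p}.$$
In particular,
$$E_p(t)\le\|U(t)\|_p\,E_p(0)\le\|U(t)\|_p\,E_1(0).$$
Since $U$ is unitary and $c\ne0$, the function $E_2$ is a positive constant on $\mathbb R$.

For large $t$, every index in $E_p(t)$ satisfies $|n|\gtrsim t$. So (17) gives
$$E_2^2\lesssim E_p(t)^p\;t^{-(d-1)(2-p)/2}.$$
Thus $\|U(t)\|_p\gtrsim t^{(d-1)(1/p-1/2)}$, and Lemma 5 yields (12).

*Case (B).* We first record a formula that is valid for every $d$. If $D\Phi=-\mathrm jk\Phi$ with $k>|b|$, then the plane spanned by $\Phi$ and $\rho\Phi$ is invariant under $D$ and $\rho$. On this plane $(D-b\rho)^2=-\Omega^2$ with $\Omega=(k^2-b^2)^{1/2}$, and so
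$$e^{at}S(t)=\cos\Omega t+\frac{\sin\Omega t}{\Omega}\,(D-b\rho).\tag{18}$$

Let $p\ge2$ and take a block, with travel times in $h\mathbb Z$. On it $D$ has an eigenfunction $e^{\mathrm jk_0x}\xi$, with $k_0$ real and $\xi\ne0$ a constant vector. Then all
$$\Phi_n=e^{\mathrm jk_nx}\xi,\qquad k_n=k_0+2\pi n/h,$$
are eigenfunctions. For large $n$, formula (18) gives
$$e^{at}S(t)\Phi_n=e^{-\mathrm j\Omega_nt}\Phi_n+O(1/n)$$
in $L^\infty$, uniformly in $t$.

Put $N=\lceil\sqrt t\,\rceil$ and $f=\sum_{N\le n<2N}e^{\mathrm j\Omega_nt}\Phi_n$. The second derivative of the phase $t\Omega_n+k_nx$ with respect to $n$ has modulus
$$t\,b^2(2\pi/h)^2\,\Omega_n^{-3}\asymp1/N.$$
Van der Corput's estimate gives $\|f\|_p\lesssim\|f\|_\infty\lesssim N^{1/2}$.

On the other hand, $e^{at}S(t)f=\sum_{N\le n<2N}\Phi_n+O(1)$. The $r$-th component of this sum has modulus at least $N|\xi_r|/2$ for $0\le x\le h/(6N)$. Hence $e^{at}\|S(t)f\|_p\gtrsim N^{1-1/p}$ for large $t$. This gives $e^{at}\|S(t)\|_p\gtrsim N^{1/2-1/p}$, which is (12) with $\kappa=\frac12$.

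*The upper bound in (13).* The space $L^2$ is the orthogonal sum of $\ker D$ and of planes as above with $k\ge k_*>|b|$. On these planes the operator (18) is bounded uniformly in $k$ and $t$.

An element of $\ker D$ has constant voltage, and this constant is zero because there is a generator. So $\rho$ is the identity on $\ker D$, and $S(t)=e^{-(a+b)t}$ there. This is at most $e^{-at}$ if $b\ge0$. On a tree with one generator, the current balances, solved from the leaves inwards, show that $\ker D=\{0\}$.

In both cases $\|S(t)\|_2\lesssim e^{-at}$, and Theorem 2 applies with $\gamma=a$. ∎

**Remark 10.** The restrictions $b\neq0$ in (B) and the absence of transparent loads in (A) cannot be dropped. If $d=1$ and $b=0$, Lemma 3 gives $\|S(t)\|_p\asymp e^{-at}$. Inserting a transparent load into a line can increase $d$ without changing $S(t)$.

## 4 Convergence to the powerflow solution

We return to a general network and assume $R_e,G_e>0$, so that $\mu>0$. Consider sinusoidal nodal data
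$$v_g^*(t)=\operatorname{Re}(\hat V_ge^{\mathrm j\omega t}),\qquad i_l^*(t)=\operatorname{Re}(\hat I_le^{\mathrm j\omega t}).$$
By (4), $\mathrm j\omega$ lies in the resolvent set of $\mathcal A$. After subtracting a function that is affine on each line and carries the nodal data, we obtain a unique time-harmonic solution $w^*$. Its nodal voltages and powers satisfy the powerflow equations [FG21, Section 3].

**Proposition 11.** *Let $\|S(t)\|_2\le Me^{-\gamma t}$ with $\gamma>0$, for instance $\gamma=\mu$. Let $w$ solve (1) with $w(0)\in L^\infty$ and with measurable nodal data that differ from $v_g^*,i_l^*$ by at most $\delta$. Then*
$$\|w(t)-w^*(t)\|_\infty\lesssim(1+t)^{\kappa/2}e^{-\gamma t}\,\|w(0)-w^*(0)\|_\infty+\delta,$$
*with a constant independent of $\delta$. If $\gamma<\min_ea_e$, the polynomial factor can be omitted.*

*Proof.* Apply (3) to $w-w^*$ with $p=\infty$ and $N_n\lesssim\delta$. By Theorem 2 the sum in (3) is $O(\delta)$, uniformly in $t$. The same theorem bounds the contribution of the initial data. ∎

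No continuity or compatibility of the data is required, so jumps caused by switching are covered.

## 5 Examples

The star network in [FG21, Section 5] consists of three different lines, so [FG21, Proposition 5] does not apply to it. Its parameters give $\mu=\frac19$ and $\min_ea_e=\frac34$. Theorem 2 yields $\|S(t)\|_\infty\lesssim e^{-t/9}$.

Next take a star with a load at the centre, generators at the three leaves and lengths $1,\sqrt2,\sqrt3$. Let $L_e=C_e=1$ and $R_e=G_e=\mu$. Then $d=3$, and Theorem 8 gives
$$\|S(t)\|_2=e^{-\mu t},\qquad\|S(t)\|_\infty\asymp(1+t)e^{-\mu t}.$$
Since $S(t)=e^{-\mu t}U(t)$, the constants do not depend on $\mu$. As $\mu\to0$, the worst amplification of a bounded disturbance is therefore of order $1/\mu$, although its energy decreases monotonically.

Finally, the condition $|b|<k_*$ is easy to check. Let $L_{\rm tot}=\sum\ell_eL_e$ and $C_{\rm tot}=\sum\ell_eC_e$. A lossless mode $\Phi$ of frequency $k\ne0$ is orthogonal to $\rho\Phi$. In the physical variables this means $\int C|v|^2=\int L|i|^2$. Integrating $|v_x|=|k|L|i|$ along a path from a generator gives
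$$|v|^2\le k^2L_{\rm tot}\int L|i|^2,\qquad\text{and hence}\qquad k_*\ge(L_{\rm tot}C_{\rm tot})^{-1/2}.$$
With the overhead line data quoted in [FG21, Section 5] and a total length of $1000\,\mathrm{km}$, we get $k_*\ge298\,\mathrm s^{-1}$, whereas $0<|b|<1\,\mathrm s^{-1}$. For a single such line between a generator and a load, case (B) gives $\|S(t)\|_\infty\asymp(1+t)^{1/4}e^{-at}$.

## 6 Summary and future work

On any network of the type considered here, an exponential $L^2$ estimate for the Telegrapher's equations holds in $L^p$ with the same rate and at most the factor $(1+t)^{\kappa|1/2-1/p|}$. The networks in (13) attain this factor for every $d$ and $p$.

We have not determined the exact factor for each individual network. This remains open when the loss ratios vary from line to line and $\gamma\ge\min_ea_e$, and also when $d\ge2$ and the travel times in a block satisfy rational relations. As in [FG21], the coupling conditions are linear, so stability under prescribed nodal powers is a separate problem.

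## References

[BBBP11] Y. Baryshnikov, W. Brady, A. Bressler, R. Pemantle. Two-dimensional quantum random walk. *J. Stat. Phys.* 142 (2011).

[BFLP21] L. Baratchart, S. Fueyo, G. Lebeau, J.-B. Pomet. Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations. *SIAM J. Math. Anal.* 53 (2021). arXiv:1911.13003.

[BG00] F. Barra, P. Gaspard. On the level spacing distribution in quantum graphs. *J. Stat. Phys.* 101 (2000).

[BTW75] P. Brenner, V. Thomée, L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems.* Lecture Notes in Mathematics 434, Springer, 1975.

[CdV15] Y. Colin de Verdière. Semi-classical measures on quantum graphs and the Gauß map of the determinant manifold. *Ann. Henri Poincaré* 16 (2015). arXiv:1311.5449.

[CMS16] Y. Chitour, G. Mazanti, M. Sigalotti. Stability of non-autonomous difference equations with applications to transport and wave propagation on networks. *Netw. Heterog. Media* 11 (2016). arXiv:1504.01116.

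[CN22] Y. Chitour, H.-M. Nguyen. Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions. arXiv:2212.09164.

[CT11] V. L. Chernyshev, A. A. Tolchennikov. The properties of the distribution of Gaussian packets on a spatial network. arXiv:1111.3945.

[EK18] H. Egger, T. Kugler. Damped wave systems on networks: exponential stability and uniform approximations. *Numer. Math.* 138 (2018). arXiv:1605.03066.

[FG21] E. Fokken, S. Göttlich. On the relation of powerflow and Telegrapher's equations: continuous and numerical Lyapunov stability. arXiv:2101.12662.

[GK91] S. W. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.

[Lic08] M. Lichtner. Spectral mapping theorem for linear hyperbolic systems. *Proc. Amer. Math. Soc.* 136 (2008), 2091–2101.

[NRL86] A. F. Neves, H. de Souza Ribeiro, O. Lopes. On the spectrum of evolution operators generated by hyperbolic systems. *J. Funct. Anal.* 67 (1986).

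[Ste93] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.
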